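\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\Od}{\mathcal{O}_d}
\newcommand{\hxi}{\widehat{\xi}}
\DeclareMathOperator{\tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A short proof of the Wasserstein estimates of Sanz-Serna and Zygalakis
for discretized ergodic stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sanz-Serna and Zygalakis bounded the $2$-Wasserstein distance between the invariant
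distribution of a stochastic differential equation and the distribution produced by a
contractive integrator. From this bound they derived a complexity of order
$\kappa^{5/4}d^{1/4}\epsilon^{-1/2}$ for the UBU discretization of underdamped Langevin
dynamics. We give short proofs of both results. The general bound follows from one
triangle inequality and a geometric sum. For UBU, the It\^o--Taylor analysis is replaced
by the fact that the midpoint rule is exact for affine functions, together with one
transport lemma. No third derivative of the potential occurs. The complexity estimate is
therefore obtained as originally stated, without the stronger hypothesis of the published
correction.
\end{abstract}

\section{Introduction}

A standard way to sample from a density $\propto\exp(-f(x))$ on $\R^d$ is to discretize
an ergodic stochastic differential equation (SDE), such as the underdamped Langevin
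equation
\begin{equation}\label{eq:sde}
dv=-\gamma v\,dt-c\nabla f(x)\,dt+\sqrt{2\gamma c}\,dW(t),\qquad dx=v\,dt.
\end{equation}
Its invariant distribution $\pi^\star$ has density $\propto\exp(-f(x)-|v|^2/(2c))$. One
asks how many steps bring the numerical distribution within Wasserstein distance
$\epsilon$ of $\pi^\star$, in terms of $d$ and the condition number $\kappa$ of $f$.
Answers for particular schemes were given in \cite{D17,DK19,CCBJ18,DR20}, among others.

Sanz-Serna and Zygalakis \cite{SZ21} extended the method of Dalalyan and Karagulyan
\cite{DK19} to a general theorem \cite[Section~5, Theorem~23]{SZ21}: contractivity of the
integrator and a local error bound at stationarity imply a Wasserstein bound for all
times. (See \cite{LZT22} for a related result based on contractivity of the SDE.) Their
principal application \cite[Section~6.2]{SZ21} is that the splitting integrator UBU needs
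$\mathcal{O}(\kappa^{5/4}d^{1/4}\epsilon^{-1/2})$ steps, up to a logarithm, if the third
derivative of $f$ is bounded. Two later papers bear directly on this application.

\begin{itemize}
\item Paulin and Whalley \cite{PW24} noticed that its proof takes $\E|v|^4$ to be of
order $d$, whereas it is of order $d^2$. They recovered the estimate by bounding the
third derivative in a larger tensor norm (the strongly Hessian Lipschitz condition).
Their proof retains the seven iterated integrals of \cite[Section~7.6]{SZ21}.
\item Chen, Chewi, Lu and Zhang \cite{CCLZ26}, following work of Pedrotti and Whalley
\cite{PeW26} on the overdamped equation, obtained the same complexity with no hypothesis
on third derivatives for the exponential midpoint method. That method uses two gradients
per step and differs from UBU only in its predictor. They estimate the conditional mean
of the local error in a negative Sobolev norm and control the full local error by a
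transport interpolation. The proof takes about thirteen pages \cite[Appendix~B]{CCLZ26}.
\end{itemize}

We prove here both the general theorem and the UBU estimate. The contribution lies in the
following simplifications.
\begin{enumerate}
\item The general theorem is reduced directly to a linear recursion. The nonlinear
recursion of \cite{SZ21}, and the auxiliary lemma needed to solve it, disappear.
\item Contractivity of UBU follows by completing a square, with an explicit range of step
sizes and no perturbation of eigenvalues.
\item The local error of UBU is, to the accuracy needed, the midpoint quadrature error of
$\nabla f$ along the exact solution. Its conditional mean is nearly the $x$-gradient of a
scalar function, the mean quadrature error of $f$ itself. Only this function has to be
expanded to second order, which takes two derivatives of $f$.
\item Only the conditional mean, a deterministic Lipschitz map, is transported. The
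random part of the local error is left to the general theorem.
\end{enumerate}
The use of a negative Sobolev norm and of transport in this problem is due to
\cite{CCLZ26}, as is the discovery that third derivatives are unnecessary. We claim no
priority for either. No result of \cite{SZ21,PW24,CCLZ26} is used in our proofs.

Section~\ref{sec:prel} collects standard facts. Section~\ref{sec:disc} describes UBU and
its contractivity. The general theorem is in Section~\ref{sec:main} and the UBU estimate
in Section~\ref{sec:appl}. The latter rests on two lemmas, proved in
Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prel}

We write $|\cdot|$ for the Euclidean or operator norm, $|\cdot|_F$ for the Frobenius
norm, and $|\xi|_P^2=\xi^TP\xi$ for a symmetric $P\succ0$. For random vectors,
$\|X\|^2=\E|X|^2$, $\|X\|_P^2=\E|X|_P^2$ and $\langle X,Y\rangle_P=\E(X^TPY)$. Functions
of $\xi=(v,x)$ are regarded as random variables under $\pi^\star$. The letter $C$ denotes
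absolute constants.

\subsection{Hypotheses on $f$}

\begin{assumption}\label{as:f}
The function $f$ is $C^2$ and its Hessian satisfies $mI\preceq\calH(x)\preceq LI$ for all
$x$, where $m>0$. We set $\kappa=L/m$.
\end{assumption}

As in \cite[Section~6.2]{SZ21}, we take $\gamma=2$ and $c=1/L$ in \eqref{eq:sde}.
Replacing $\xi$ by $\sqrt L\,\xi$ and $f$ by $f(\cdot/\sqrt L)$ multiplies distances by
$\sqrt L$ and reduces both the SDE and UBU to the case
\begin{equation}\label{eq:units}
c=L=1,\qquad \kappa^{-1}I\preceq\calH\preceq I.
\end{equation}
We use these units except in the statement and discussion of Theorem~\ref{th:ubu}. Under
$\pi^\star$ the velocity is then standard Gaussian and independent of $x$.

In $L^2(e^{-f}dx)$ the adjoint of $\partial_i$ is
$\partial_i^*=\partial_if-\partial_i$, and that of $\nabla_x$ is
$\delta\Phi=\sum_i\partial_i^*\Phi_i$. Since
$\partial_j\partial_i^*-\partial_i^*\partial_j=\calH_{ij}$, integration by parts gives
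the classical Bochner inequality
\begin{equation}\label{eq:bochner}
\|\delta\Phi\|^2
=\E\sum_{i,j}\big(\partial_i\Phi_j\,\partial_j\Phi_i+\calH_{ij}\Phi_i\Phi_j\big)
\le\E|D_x\Phi|_F^2+\|\Phi\|^2 .
\end{equation}
It holds for smooth compactly supported fields $\Phi$ and, by approximation, for $C^1$
fields for which the right-hand side is finite. Integration by parts also gives
$\|\nabla f\|^2=\E\tr\calH\le d$, as in \cite{D17}.

\subsection{Wasserstein distance}

The distance $W_P(\mu,\nu)$ is the infimum of $\|X-Y\|_P$ over $X\sim\mu$, $Y\sim\nu$,
and $W_2$ is the case $P=I$. The infimum is attained, and two couplings with a common
marginal may be glued into a triple \cite{AGS08}. We also need the following half of the
Benamou--Brenier formula \cite[Theorem~8.3.1]{AGS08}. Let $(\mu_t)_{0\le t\le1}$ be a
weakly continuous curve of probability measures with finite second moments, and let $b_t$
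be a Borel vector field. If
\begin{equation}\label{eq:bb}
\frac{d}{dt}\int\varphi\,d\mu_t=\int\nabla\varphi\cdot b_t\,d\mu_t
\quad\text{for all }\varphi\in C_c^\infty,
\qquad\text{then}\qquad
W_2(\mu_0,\mu_1)\le\int_0^1\|b_t\|_{L^2(\mu_t)}\,dt.
\end{equation}

\section{The discretization}\label{sec:disc}

\subsection{The exact step and the UBU step}

Let $\calE(s)=e^{-2s}$ and $\calF(s)=(1-e^{-2s})/2\le s$, and let
$\Gamma(s):\R^d\to\R^{2d}$ be the map $g\mapsto(\calE(s)g,\calF(s)g)$. With the force
switched off, the solution of \eqref{eq:sde} starting from $\xi=(v,x)$ is
$\bar\xi(s)=(\bar v(s),\bar x(s))$, where
\[
\bar v(s)=\calE(s)v+2\int_0^s\calE(s-\tau)\,dW(\tau),\qquad
\bar x(s)=x+\calF(s)v+2\int_0^s\calF(s-\tau)\,dW(\tau).
\]
The true solution $\phi_s(\xi)=(v(s),x(s))$ and the UBU step $\psi_h(\xi)$ are given by
\begin{align}
\phi_s(\xi)&=\bar\xi(s)-\int_0^s\Gamma(s-\tau)\nabla f(x(\tau))\,d\tau,\label{eq:exact}\\
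\psi_h(\xi)&=\bar\xi(h)-h\,\Gamma(h/2)\nabla f(\bar x(h/2)).\label{eq:ubu}
\end{align}
The algorithm is $\xi_{n+1}=\psi_h(\xi_n)$. At step $n$ all occurrences of $\phi_h$ and
$\psi_h$ use the Brownian increments on $[nh,(n+1)h]$.

\subsection{Contractivity}

For UBU we use the same norm as \cite{CCBJ18,SZ21}, which is equivalent to the Euclidean
norm with absolute constants:
\begin{equation}\label{eq:P}
|(v,x)|_P^2=|v+x|^2+|x|^2=\tfrac12\big(|v|^2+|v+2x|^2\big).
\end{equation}

\begin{proposition}\label{prop:contr}
Let $0<h\le1/4$ and $r=(1-3h)/(2\kappa)$. For every Brownian path and all $\xi,\xi'$,
\begin{align}
|\psi_h(\xi)-\psi_h(\xi')|_P&\le(1-rh)\,|\xi-\xi'|_P,\label{eq:contr}\\
|\psi_h(\xi)-\psi_h(\xi')-(\xi-\xi')|&\le Ch\,|\xi-\xi'|.\label{eq:nearid}
\end{align}
\end{proposition}

\begin{proof}
Let $(v,x)$ and $(v^+,x^+)$ be the differences before and after the step. The noise
cancels. The evaluation points differ by $y=x+\calF(h/2)v$ and the gradients by $g=Hy$,
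where $H$ is an average of Hessians. Thus
$(v^+,x^+)=(\calE(h)v,\,x+\calF(h)v)-h\Gamma(h/2)g$, which gives \eqref{eq:nearid}.

Put $w=e^{-h}v$ and $z=v+2x$. Since $\calE+2\calF=1$, we have $z=w+2y$,
$v^+=e^{-h}(w-hg)$ and $v^++2x^+=z-hg$. Using $|v|^2\ge(1+2h)|w|^2$ and then
$H^2\preceq H\preceq I$,
\begin{align*}
|(v,x)|_P^2-|(v^+,x^+)|_P^2
&\ge h\big(|w|^2+2g\cdot(w+y)-h|g|^2\big)\\
&\ge h\big((w+y)^TH(w+y)+(1-h)\,y^THy\big)
\ge\frac{h(1-h)}{\kappa}\,|(w,y)|_P^2 .
\end{align*}
Finally $|(w,y)|_P^2=\frac12(|w|^2+|z|^2)\ge(1-2h)|(v,x)|_P^2$. The squared norm is
therefore multiplied by at most $1-2rh\le(1-rh)^2$.
\end{proof}

\section{The general theorem}\label{sec:main}

In this section $\pi^\star$ is the invariant distribution of any SDE in $\R^N$, with
exact step $\phi_h$, and $\xi_{n+1}=\psi_h(\xi_n)$ is any one-step integrator. The step
size $h$ is fixed and $P\succ0$ is arbitrary, so it may depend on $h$. We denote by
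$\Psi_{h,n}\pi$ the distribution of $\xi_n$ when $\xi_0\sim\pi$.

\begin{assumption}\label{as:local}
There are positive constants $p,C_0,C_1,C_2$ with the following property. For each $n$
there are random vectors $\hxi_n\sim\pi^\star$ and $\zeta_n\sim\pi^\star$ such that
$\|\hxi_n-\xi_n\|_P=W_P(\pi^\star,\Psi_{h,n}\pi)$ and
$\zeta_n-\psi_h(\hxi_n)=\alpha_n+\beta_n$, where
\begin{gather}
\big|\langle\psi_h(\hxi_n)-\psi_h(\xi_n),\alpha_n\rangle_P\big|
\le C_0h\,\|\hxi_n-\xi_n\|_P\,\|\alpha_n\|_P,\label{eq:orth}\\
\|\alpha_n\|_P\le C_1h^{p+1/2},\qquad\|\beta_n\|_P\le C_2h^{p+1}.\label{eq:sizes}
\end{gather}
\end{assumption}

The assumption in \cite{SZ21} is the special case $\zeta_n=\phi_h(\hxi_n)$.

\begin{theorem}\label{th:main}
Suppose that Assumption~\ref{as:local} holds and that $\psi_h$ satisfies \eqref{eq:contr}
almost surely for some $r$ with $0<rh<1$. Then, for all $n\ge0$,
\begin{equation}\label{eq:main1}
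W_P(\pi^\star,\Psi_{h,n}\pi)\le(1-rh)^nW_P(\pi^\star,\pi)
+\Big(\frac{C_1}{\sqrt r}+\frac{C_2+2C_0C_1\sqrt h}{r}\Big)h^p .
\end{equation}
If $R_h=h^{-1}\big(1-\sqrt{(1-rh)^2+C_0^2h^2}\,\big)$ is positive, then also
\begin{equation}\label{eq:main2}
W_P(\pi^\star,\Psi_{h,n}\pi)\le(1-hR_h)^nW_P(\pi^\star,\pi)
+\Big(\frac{\sqrt2\,C_1}{\sqrt{R_h}}+\frac{C_2}{R_h}\Big)h^p .
\end{equation}
\end{theorem}

\begin{proof}
Write $z_n=W_P(\pi^\star,\Psi_{h,n}\pi)$, $\theta=1-rh$ and $a=C_1h^{p+1/2}$. We may
assume $z_0<\infty$. Let $s$ be the positive root of
\begin{equation}\label{eq:s}
s^2=\theta^2s^2+2C_0h\,as+a^2 .
\end{equation}
With $D=\psi_h(\hxi_n)-\psi_h(\xi_n)$ and $t=s/\max(s,z_n)$, decompose
\[
\zeta_n-\xi_{n+1}=(tD+\alpha_n)+(1-t)D+\beta_n .
\]
We have $\|D\|_P\le\theta z_n$ and $tz_n\le s$. By \eqref{eq:orth}--\eqref{eq:sizes} and
\eqref{eq:s}, the first term has norm at most $s$. The second has norm at most
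$\theta(z_n-s)_+$. Since $\zeta_n\sim\pi^\star$, it follows that
$(z_{n+1}-s)_+\le\theta(z_n-s)_++C_2h^{p+1}$, and hence
\[
z_n\le\theta^nz_0+s+C_2h^p/r .
\]
As $1-\theta^2\ge rh$, equation \eqref{eq:s} gives $s\le a/\sqrt{rh}+2C_0a/r$, which
proves \eqref{eq:main1}. Inserting $2C_0h\,as\le C_0^2h^2s^2+a^2$ in \eqref{eq:s} gives
instead $hR_hs^2\le(1-(1-hR_h)^2)s^2\le2a^2$. This proves \eqref{eq:main2}, because
$R_h\le r$.
\end{proof}

\begin{rem}
Estimate \eqref{eq:main2} is the theorem of \cite{SZ21}. There $R_h$ is printed with
$C_0$ in place of $C_0^2$; the square is dropped between two consecutive lines of the
proof. It is needed. Take a scalar Ornstein--Uhlenbeck flow that contracts by
$1-rh=0.9$ at $h=0.01$, and at this step size let $\psi_h=\phi_h-a$ with a constant
$a>0$. The assumption holds with $\alpha_n=a$, $\beta_n=0$ and $C_0=1/h$. The limiting
distance is $10a$, while the printed formula would give less than $5a$.
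\end{rem}

\begin{rem}
Positivity of $R_h$ means $h<2r/(r^2+C_0^2)$, which for UBU forces
$h=\mathcal{O}(1/\kappa)$. We shall use \eqref{eq:main1}, which has no such restriction.
\end{rem}

\section{Application to the UBU integrator}\label{sec:appl}

\begin{theorem}\label{th:ubu}
Let $f$ satisfy Assumption~\ref{as:f}, let $\gamma=2$ and $c=1/L$, and let $P$ be given
by \eqref{eq:P}. There is an absolute constant $K$ such that, for $0<h\le1/4$, every
initial distribution $\pi$ and every $n\ge0$, UBU satisfies
\begin{equation}\label{eq:ububound}
W_P(\pi^\star,\Psi_{h,n}\pi)\le
\Big(1-\frac{(1-3h)h}{2\kappa}\Big)^nW_P(\pi^\star,\pi)
+\frac{K}{\sqrt L}\,\kappa\,d^{1/2}h^2 .
\end{equation}
\end{theorem}

The estimate in \cite[Section~6.2]{SZ21} has the factor $(1-\bar rh/\kappa)^n$, for any
$\bar r<1/2$ and $h\le h_0(\bar r)$, and the last term
$K(L^{-1/2}+L_1L^{-2})\kappa d^{1/2}h^2$, where $L_1$ bounds the third derivative of $f$.
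It follows from \eqref{eq:ububound} with $h_0=\min(1/4,(1-2\bar r)/3)$. The right-hand
side of \eqref{eq:ububound} is at most $\epsilon$ when
\[
h=\min\Big(\frac14,\ \frac{(m^{1/2}\epsilon)^{1/2}}{(2K)^{1/2}(\kappa d)^{1/4}}\Big),
\qquad n\ge\frac{8\kappa}{h}\log\frac{2W_P(\pi^\star,\pi)}{\epsilon}.
\]
Up to the logarithm, the number of steps is thus of order
$\kappa+(m^{1/2}\epsilon)^{-1/2}\kappa^{5/4}d^{1/4}$.

We return to the units \eqref{eq:units} and write
\[
X=\Od(h^k)\quad\text{to mean}\quad\|X\|\le C\,d^{1/2}h^k .
\]
The first lemma describes the local error. Its leading part $u$ is too large to be
included in $\beta_n$, but it is nearly the $x$-gradient of a smaller function.

\begin{lemma}\label{lem:local}
Let $0<h\le1/4$ and let $\xi\sim\pi^\star$ be independent of the Brownian increments.
There are $C^1$ functions $u:\R^{2d}\to\R^d$ and $G:\R^{2d}\to\R$, and a function
$\alpha$ of $\xi$ and the increments, such that
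\begin{gather}
\phi_h(\xi)-\psi_h(\xi)=(u(\xi),0)+\alpha+\Od(h^3),\qquad
\E(\alpha\mid\xi)=0,\qquad\alpha=\Od(h^{5/2}),\qquad u=\Od(h^2),\label{eq:l1}\\
\sup|Du|\le3h,\qquad u-\nabla_xG=\Od(h^3),\qquad\nabla_vG=\Od(h^3),\label{eq:l2}\\
G=\Od(h^3).\label{eq:l3}
\end{gather}
\end{lemma}

The second lemma shows that a change of velocity of this form has little effect on
$\pi^\star$.

\begin{lemma}\label{lem:transport}
Let $u:\R^{2d}\to\R^d$ and $G:\R^{2d}\to\R$ be $C^1$, with $\sup|Du|\le\ell<1$. If
$\xi\sim\pi^\star$, the distribution $\nu$ of $\xi+(u(\xi),0)$ satisfies
\[
W_2(\pi^\star,\nu)\le\|u-\nabla_xG\|+\|G\|+\|\nabla_vG\|+\ell\,\|u\| .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:ubu}]
We may assume that $\pi$ has finite second moments. Fix $n$ and couple
$\hxi_n\sim\pi^\star$ optimally with $\xi_n$. By the two lemmas and gluing, there is
$\xi\sim\pi^\star$ with
\[
\hxi_n=\xi+(u(\xi),0)+\Od(h^3).
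\]
We take the triple $(\xi,\hxi_n,\xi_n)$ independent of the Brownian increments of step
$n$. Since $\hxi_n-\xi=\Od(h^2)$, \eqref{eq:nearid} and \eqref{eq:l1} give
\[
\psi_h(\hxi_n)=\psi_h(\xi)+(u(\xi),0)+\Od(h^3)=\phi_h(\xi)-\alpha+\Od(h^3).
\]
So \eqref{eq:sizes} holds for $\zeta_n=\phi_h(\xi)\sim\pi^\star$ and $\alpha_n=\alpha$,
with $p=2$ and $C_1=C_2=Cd^{1/2}$. Given the triple, $\alpha$ has mean zero. Hence
$\langle\hxi_n-\xi_n,\alpha\rangle_P=0$, and \eqref{eq:nearid} yields \eqref{eq:orth}
with an absolute constant $C_0$. Now apply \eqref{eq:main1} with the rate
$r\ge1/(8\kappa)$ of Proposition~\ref{prop:contr}.
\end{proof}

\section{Remaining proofs}\label{sec:proofs}

\subsection{The local error: proof of Lemma~\ref{lem:local}}

Let $(v(s),x(s))=\phi_s(\xi)$ and $g(s)=\nabla f(x(s))$. All estimates below are uniform
in $s\in[0,h]$. By stationarity, $v(s)$ and $g(s)$ are $\Od(1)$. Since $\nabla f$ is
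$1$-Lipschitz, $dx=v\,ds$ and \eqref{eq:exact} give
\begin{equation}\label{eq:basic}
g(s)-g(0)=\Od(h),\qquad x(s)-\bar x(s)=\Od(h^2).
\end{equation}
Denote the error of the midpoint rule by $Q[F]=hF(h/2)-\int_0^hF(s)\,ds$, and define
\[
u(\xi)=\E_\xi\,Q[g],\qquad G(\xi)=\E_\xi\,Q[f(x(\cdot))],\qquad
\alpha=(Q[g]-u(\xi),0),
\]
where $\E_\xi$ averages over the Brownian motion with $\xi$ fixed.

Because $Q$ vanishes on affine functions of $s$,
\begin{equation}\label{eq:affine}
F(s)=(\text{affine in }s)+\Od(h^2)\quad\Longrightarrow\quad Q[F]=\Od(h^3).
\end{equation}
In particular, let $M(s)$ be a possibly random matrix with
$|M(s)-M_0-(s-s_0)M_1|\le Ch^2$, where $s_0\in[0,h]$, $M_0$ and $M_1$ are constant and
$|M_1|\le C$. Then $(M(s)-M_0)g(s)=(s-s_0)M_1g(0)+\Od(h^2)$ by \eqref{eq:basic}, and
therefore
\begin{equation}\label{eq:freeze}
Q[Mg]=M_0\,Q[g]+\Od(h^3).
\end{equation}

\emph{First step: proof of \eqref{eq:l1}.} By \eqref{eq:basic}, replacing $\bar x(h/2)$
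by $x(h/2)$ in \eqref{eq:ubu} costs $\Od(h^3)$. Subtracting from \eqref{eq:exact} and
using \eqref{eq:freeze} with $s_0=h$,
\[
\phi_h(\xi)-\psi_h(\xi)=Q[\Gamma(h-\cdot)g]+\Od(h^3)=(Q[g],0)+\Od(h^3).
\]
We have $Q[g]=Q[g-g(0)]=\Od(h^2)$, so $u=\Od(h^2)$. By \eqref{eq:basic} and the It\^o
isometry, $x(s)=x+\calF(s)v+\Od(h^{3/2})$. Thus $Q[g]$ is within $\Od(h^{5/2})$ of a
function of $\xi$. Its conditional mean $u(\xi)$ is the closest such function, so
$\alpha=\Od(h^{5/2})$.

\emph{Second step: proof of \eqref{eq:l2}.} The drift is $C^1$ and the noise is additive,
so $x(s)$ is a $C^1$ function of $\xi$ for each Brownian path. By \eqref{eq:exact}, its
Jacobian $J=(\partial_vx(s),\partial_xx(s))$ solves
\[
J(s)=(\calF(s)I,\,I)-\int_0^s\calF(s-\tau)\,\calH(x(\tau))\,J(\tau)\,d\tau .
\]
Hence $\max_s|J(s)|\le(1+h)/(1-h^2/2)\le3/2$ and $|J(s)-(sI,I)|\le Ch^2$. The first bound
allows differentiation under $\E_\xi$, so $u$ and $G$ are $C^1$, with
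\[
Du=\E_\xi\,Q[\calH(x(\cdot))J],\qquad\nabla G=\E_\xi\,Q[J^Tg].
\]
It follows that $|Du|\le2h\cdot3/2$. Moreover \eqref{eq:freeze} with $s_0=0$ gives
$(\nabla_vG,\nabla_xG)=(0,u)+\Od(h^3)$.

\emph{Third step: proof of \eqref{eq:l3}.} Along the solution, $df=v\cdot g\,ds$ and
$d(v\cdot g)=q\,ds+2g\cdot dW$, where
\[
q=v^T\calH v-|\nabla f|^2-2v\cdot\nabla f
=(v^T\calH v-\tr\calH)-\delta(\nabla f)-2v\cdot\nabla f .
\]
Under $\pi^\star$, the first term on the right has mean square $2\E|\calH|_F^2\le2d$. The
second has mean square at most $2d$ by \eqref{eq:bochner}, and the third at most $4d$. So
$q=\Od(1)$, and by stationarity the integral in
\[
\E_\xi f(x(s))=f(x)+s\,v\cdot\nabla f(x)+\int_0^s(s-\tau)\,\E_\xi\,q(\phi_\tau(\xi))\,d\tau
\]
is $\Od(h^2)$. Now \eqref{eq:affine} gives $G=\Od(h^3)$. \qed

\begin{rem}
Suppose that $f$ is $C^3$ and $\|\calH'(x)[v,v]\|\le Ad^{1/2}$, which is the bound
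supplied by the hypothesis of \cite{PW24}. The third step may then be applied to
$\nabla f$ instead of $f$, with $\calH'[v,v]-\calH\nabla f-2\calH v$ in place of $q$. It
gives $\|u\|\le C(1+A)d^{1/2}h^3$, so $u$ can be included in $\beta_n$ and
$\zeta_n=\phi_h(\hxi_n)$ will do. For that version of the UBU estimate, the second step
and Lemma~\ref{lem:transport} can be omitted.
\end{rem}

\subsection{The transport estimate: proof of Lemma~\ref{lem:transport}}

Put $e=(u,0)$ and $\eta=\|u-\nabla_xG\|+\|G\|+\|\nabla_vG\|$. We may assume
$\eta<\infty$.

\emph{First step.} We show that
\begin{equation}\label{eq:dual}
|\E(e\cdot\nabla\varphi)|\le\eta\,\|\nabla\varphi\|
\qquad\text{for all }\varphi\in C_c^\infty(\R^{2d}).
\end{equation}
For $F\in L^2(\pi^\star)$, let $F_k$ be the component of degree $k$ in the orthogonal
expansion of $F$ in Hermite polynomials of $v$. The map $F\mapsto F_k$ commutes with
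operations in $x$. When $\nabla_vF\in L^2(\pi^\star)$, we have the standard identities
$(\nabla_vF)_{k-1}=\nabla_vF_k$ and $\|\nabla_vF_k\|^2=k\|F_k\|^2$. Applying
\eqref{eq:bochner} for fixed $v$, and then the last identity to each
$\partial_{x_j}\varphi$, we get for $k\ge1$
\[
\|\delta\nabla_v\varphi_k\|^2\le k\|\nabla_x\varphi_k\|^2+\|\nabla_v\varphi_k\|^2
\le k\|\nabla\varphi_k\|^2 .
\]
Integration by parts in $x$ and the Cauchy--Schwarz inequality now give
\begin{align*}
|\E(\nabla_xG\cdot\nabla_v\varphi)|
=\Big|\sum_{k\ge1}\E(G_{k-1}\,\delta\nabla_v\varphi_k)\Big|
&\le\Big(\sum_{k\ge1}k\|G_{k-1}\|^2\Big)^{1/2}
\Big(\sum_{k\ge1}\|\nabla\varphi_k\|^2\Big)^{1/2}\\
&\le\big(\|G\|^2+\|\nabla_vG\|^2\big)^{1/2}\|\nabla\varphi\| .
\end{align*}
Since $e\cdot\nabla\varphi=(u-\nabla_xG)\cdot\nabla_v\varphi+\nabla_xG\cdot\nabla_v\varphi$,
this proves \eqref{eq:dual}.

\emph{Second step.} We adapt the usual comparison of $W_2$ with a negative Sobolev norm
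(cf.\ \cite{P18,CCLZ26}). Let $w$ be the orthogonal projection of $e$ onto the closure of
$\{\nabla\varphi:\varphi\in C_c^\infty\}$ in $L^2(\pi^\star)$. Then $\|w\|\le\eta$ by
\eqref{eq:dual}, and $\|e-w\|\le\|u\|$. By mollification, $e-w$ is orthogonal to the
gradient of every $C_c^1$ function.

Since $\ell<1$, the map $T_t=\mathrm{id}+te$ is a $C^1$ diffeomorphism of $\R^{2d}$ for
$0\le t\le1$. If $\varphi\in C_c^\infty$, then $\varphi\circ T_t\in C_c^1$, and so
$\E\big(\nabla\varphi(T_t)\cdot(I+tDe)(e-w)\big)=0$. Therefore
\[
\frac{d}{dt}\E\,\varphi(T_t)=\E\big(\nabla\varphi(T_t)\cdot e\big)
=\E\big(\nabla\varphi(T_t)\cdot[\,w-t\,De\,(e-w)\,]\big).
\]
Thus \eqref{eq:bb} applies to the distributions $\mu_t$ of $T_t(\xi)$, with
$b_t=[\,w-t\,De\,(e-w)\,]\circ T_t^{-1}$. As $\mu_0=\pi^\star$, $\mu_1=\nu$ and
$\|b_t\|_{L^2(\mu_t)}\le\eta+\ell\|u\|$, the lemma follows. \qed

\end{document}
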